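\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for the\\ Generalized Polyak Step Size with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Polyak step size lets a gradient method choose its learning rate from the observed loss. Wang, Johansson and Zhang extended it to stochastic gradient descent with momentum. They proved that the resulting method, ALR-SMAG, converges linearly to a neighborhood of the solution on smooth, convex and semi-strongly convex problems. Their proof bounds the norm of the momentum by the history of the gradients and matches this against the history of the loss values. This paper gives a shorter proof that tracks neither history. We apply the momentum recursion to the loss functions themselves, observe that the momentum is the slope of an affine minorant of the resulting function, and evaluate that function at two points. The argument uses only the tangent inequality for convex functions and the quadratic upper bound for smooth functions. It gives the full theorem with a slightly better rate. It also allows the scaling parameter $c=1$, so the deterministic theorem, which previously had its own proof, becomes a special case.
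\end{abstract}

\section{Introduction}

The subject of this paper is the minimization of an expected loss,
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n} f(x):=\E_{\xi}[f(x;\xi)].
\end{equation}
The solution set $X^\ast$ is taken to be non-empty, $x^\ast$ is one of its elements, and $f^\ast=f(x^\ast)$.

The step size of \citet{polyak} divides the current optimality gap by the squared norm of the gradient. Its stochastic versions \citep{alig,sps} can be run on \eqref{eq:problem} without knowing the smoothness constant. \citet{wjz} carried the rule over to momentum methods by replacing the gradient with the moving averaged gradient (MAG) $d_k=\beta d_{k-1}+\nabla f_{S_k}(x_k)$, where $f_{S_k}$ is a mini-batch loss. Their method is called ALR-MAG in the deterministic setting and ALR-SMAG in the stochastic setting. Their main result, Theorem~4.6, states that ALR-SMAG converges linearly up to an error term that vanishes under interpolation. Our aim is to prove this result more simply.

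\subsection{Motivation}\label{sec:motivation}

Without momentum, smoothness bounds the Polyak step size from below, and linear convergence follows quickly. With momentum this bound is lost, because old gradients can keep $\|d_k\|$ large while the current loss is small. \citet{wjz} overcome the difficulty in four stages:
\begin{enumerate}
\item[(a)] an induction that bounds $\ip{d_{k-1}}{x_k-x^\ast}$ from below by two weighted sums over past iterations;
\item[(b)] a second induction, based on Young's inequality, that bounds $\|d_k\|^2$ by a weighted sum of past squared gradient norms;
\item[(c)] a termwise comparison of these sums, which bounds each squared gradient norm by a loss value;
\item[(d)] separate distance estimates for the steps that reach the maximal step size and those that do not.
\end{enumerate}
The useful sum in (a) has the coefficient $1-1/c$, where $c$ is the factor by which the step is shortened. The resulting rate is therefore zero at $c=1$, and ALR-MAG requires another argument.

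To see why less should be enough, consider ALR-MAG on a convex $L$-smooth function, and let $M=L/(1-\beta)$. Convexity alone implies (Lemma~\ref{lem:minorant}) that
\[
  \frac{f(y)-f^\ast}{1-\beta}\ \ge\ f(x_k)-f^\ast+\ip{d_k}{y-x_k}\qquad\text{for every } y .
\]
The left side is at most $\frac M2\|y-x^\ast\|^2$. Taking $y=x^\ast+d_k/M$, instead of the customary $y=x^\ast$, we find
\[
  \ip{d_k}{x_k-x^\ast}\ \ge\ f(x_k)-f^\ast+\frac{\|d_k\|^2}{2M}.
\]
When this is multiplied by the step size $(f(x_k)-f^\ast)/\|d_k\|^2$, the norm in the last term cancels. The squared distance to $x^\ast$ therefore drops by at least $(f(x_k)-f^\ast)/M$, however large $d_k$ is. We will see that one more test point takes care of both the noise and the maximal step size.

\subsection{Contribution}

\textbf{A shorter proof.} We prove Theorem~4.6 of \citet{wjz} under its original assumptions.
\begin{enumerate}
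\item[(i)] Stage (a) is replaced by a lighter induction in which the comparison point is left free (Lemma~\ref{lem:minorant}).
\item[(ii)] Stages (b) and (c) are removed. No gradient norm appears in the proof.
\item[(iii)] Stage (d) is replaced by one computation, in which the two rates of the theorem arise as the endpoints of a convex combination (Lemma~\ref{lem:step}).
\end{enumerate}

\noindent\textbf{A stronger statement.} The same argument gives more than the original one.
\begin{enumerate}
\item[(i)] The factor $(c-1)/c^2$ in the rate improves to $1/c$, and the range $c>1$ extends to $c\ge1$.
\item[(ii)] The deterministic, interpolating and general convex guarantees of \citet{wjz} for smooth convex losses all follow from Lemma~\ref{lem:step}.
\end{enumerate}

\section{Adaptive Step Sizes and the Accumulated Loss}\label{sec:method}

Let $S_1,S_2,\dots$ be independent and identically distributed mini-batches, and write
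\[
  f_{S_k}(x)=\frac1{|S_k|}\sum_{i\in S_k}f(x;\xi_i),\qquad
  f^\ast_{S_k}=\inf_x f_{S_k}(x),\qquad
  h_k=f_{S_k}-f^\ast_{S_k}.
\]
The sampling is unbiased, that is, $\E[f_{S_k}(x)]=f(x)$ for every $x$. The shifted loss $h_k$ is nonnegative and has the same gradient as $f_{S_k}$.

\subsection{The Step Size of ALR-SMAG}

Fix $\beta\in[0,1)$, $c\ge1$, $\eta_{\max}>0$ and $x_1\in\R^n$. Starting from $d_0=0$, ALR-SMAG iterates
\begin{equation}\label{eq:method}
  d_k=\beta d_{k-1}+\nabla h_k(x_k),\qquad
  \eta_k=\min\Big\{\frac{h_k(x_k)}{c\|d_k\|^2},\,\eta_{\max}\Big\},\qquad
  x_{k+1}=x_k-\eta_kd_k .
\end{equation}
If $d_k=0$, then $x_{k+1}=x_k$ and we set $\eta_k=\eta_{\max}$. The cap $\eta_{\max}$ is finite unless stated otherwise. Besides $0\le\eta_k\le\eta_{\max}$, the only property of the step size that we need is
\begin{equation}\label{eq:rule}
  \eta_k\|d_k\|^2\le \frac{h_k(x_k)}{c},\qquad\text{with equality if }\eta_k<\eta_{\max}.
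\end{equation}
ALR-MAG is the case $f_{S_k}=f$, $c=1$ and $\eta_{\max}=\infty$.

\subsection{Momentum Applied to the Losses}

For the analysis, we accumulate the loss functions in the same way as the method accumulates their gradients:
\begin{equation}\label{eq:H}
  H_0=0,\qquad H_k=\beta H_{k-1}+h_k .
\end{equation}
Thus $H_k$ is a combination of $h_1,\dots,h_k$ with deterministic nonnegative weights, whose total is at most $1/(1-\beta)$. In particular $H_k\ge0$. If the losses are $L$-smooth, then $H_k$ is $M$-smooth with
\[
  M=\frac{L}{1-\beta}.
\]

\section{Related Work}

\textbf{Polyak step sizes with momentum.} The closest work is \citet{wjz}, to whom the method and the theorem are due. We know of no other proof of their theorem. At the single point $y=x^\ast$, our Lemma~\ref{lem:minorant} is a weakened form of their Lemma~B.8, and its induction follows the same pattern. That pattern goes back to the modified subgradient methods of \citet{cfm} and \citet{brannlund}. Later analyses concern other iterations. \citet{momsps} and \citet{zhang26} treat the stochastic heavy-ball method, which differs from \eqref{eq:method} when the step size varies. \citet{zhang25} develop a further Polyak-type rule for moving averaged gradients; for this paper we rely on the account in \citet{zhang26}.

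\medskip\noindent
\textbf{Aggregated lower models.} Merging past linearizations into one affine minorant is a classical device of bundle methods \citep{kiwiel}, and truncating a model at a lower bound on the loss is studied by \citet{asi}. \citet{momo} interpret momentum as the slope of a linear model of a weighted average of past losses, which is $H_k$ up to a shift and a scaling. They use this view to design a different step size, MoMo, for which they prove an $\mathcal O(1/\sqrt K)$ rate under interpolation. Our addition is to use the \emph{smoothness} of $H_k$, at two points that depend on the ratio $\eta_k/\eta_{\max}$.

\medskip\noindent
\textbf{Analyses without momentum.} For $\beta=0$, \eqref{eq:method} is the method SPS$_{\max}$ of \citet{sps}. \citet{orabona} give a unified analysis of such methods in terms of nonnegative transformed losses, and note that it holds along each sample path. The smoothness tools that we use are standard. The two-point inequality \eqref{eq:chord} is part of Theorem~2.1.5 of \citet{nesterov}. Shifting the test point along a gradient is the usual way to prove co-coercivity, and \citet{goujaud} obtain the corresponding inequality from a quadratic upper bound alone.

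\section{Preliminaries and Convergence Analysis}\label{sec:theory}

A differentiable function is $L$-smooth if its gradient is $L$-Lipschitz. A convex and $L$-smooth function $\phi$ satisfies
\begin{equation}\label{eq:basic}
  0\ \le\ \phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}\ \le\ \frac L2\|y-x\|^2\qquad\text{for all }x,y\in\R^n.
\end{equation}
We need no other inequality for such functions. All proofs are in Appendix~\ref{app:proofs}.

\begin{definition}
The function $f$ is semi-strongly convex with constant $\hat\mu>0$ if $f(x)-f^\ast\ge\frac{\hat\mu}{2}\|x-x^\ast\|^2$ for all $x\in\R^n$.
\end{definition}

\subsection{Deterministic Estimates}\label{sec:det}

In this subsection $h_1,h_2,\dots$ are arbitrary nonnegative, convex and $L$-smooth functions, and $x_k$, $d_k$, $H_k$ are given by \eqref{eq:method} and \eqref{eq:H} with $c\ge1$. The first lemma says that $d_k$ is the slope of an affine minorant of $H_k$.

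\begin{lemma}\label{lem:minorant}
For all $k\ge1$ and $y\in\R^n$,
\[
  H_k(y)\ \ge\ h_k(x_k)+\ip{d_k}{y-x_k}\ \ge\ \ip{d_k}{y-x_{k+1}} .
\]
\end{lemma}

The function $H_k$ thus lies above this minorant and above zero. Being smooth, it must stay some way above the kink where the two meet. Measuring this gap gives the progress made in one step.

\begin{lemma}\label{lem:step}
Let $Q=\min\big\{\frac{1-\beta}{cL},\,(2-\frac1c)\eta_{\max}\big\}$. For all $k\ge1$ and $u\in\R^n$,
\[
  \|x_{k+1}-u\|^2+Q\,h_k(x_k)\ \le\ \|x_k-u\|^2+2\eta_{\max}H_k(u).
\]
\end{lemma}

\subsection{Convergence in Stochastic Settings}\label{sec:stoch}

The noise is measured as in \citet{sps} and \citet{wjz}.

\begin{assumption}\label{ass:noise}
The quantity $\sigma^2=f^\ast-\E[f^\ast_{S_k}]$ is finite.
\end{assumption}

Under this assumption $f^\ast_{S_k}$ is almost surely finite, so $h_k$ is well defined. The main theorem is obtained by taking expectations in Lemma~\ref{lem:step}.

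\begin{theorem}\label{thm:main}
Let every $f(\cdot\,;\xi)$ be convex and $L$-smooth, let $f$ be semi-strongly convex with constant $\hat\mu$, and let Assumption~\ref{ass:noise} hold. Then ALR-SMAG with $c\ge1$ satisfies, for all $K\ge0$,
\[
  \E\big[\|x_{K+1}-x^\ast\|^2\big]\ \le\ (1-\rho)^K\|x_1-x^\ast\|^2+\frac{2\eta_{\max}\sigma^2}{\rho(1-\beta)},
\]
where
\[
  \rho=\min\Big\{\frac{(1-\beta)\hat\mu}{2cL},\ \frac{(2c-1)\hat\mu\,\eta_{\max}}{2c}\Big\}\in\Big(0,\frac12\Big].
\]
\end{theorem}

Theorem~4.6 of \citet{wjz} is the same bound for $c>1$, with $\rho$ replaced by
\[
  \rho_1=\min\Big\{\frac{c-1}{c}\cdot\frac{(1-\beta)\hat\mu}{2cL},\ \frac{(2c-1)\hat\mu\,\eta_{\max}}{2c}\Big\}.
\]
Since $\rho_1\le\rho$ and the bound is non-increasing in $\rho\in(0,1]$, Theorem~\ref{thm:main} implies their result.

Under interpolation, that is, when $\sigma=0$, the cap can be removed. Because Lemma~\ref{lem:step} holds for every $u$, the minimizer then need not be unique.

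\begin{corollary}\label{cor:interp}
Let every $f(\cdot\,;\xi)$ be convex and $L$-smooth, and let $\sigma=0$. Suppose that $f(x)-f^\ast\ge\frac{\hat\mu}2\dist(x,X^\ast)^2$ for all $x$, with $\hat\mu>0$. Then ALR-SMAG with $c\ge1$ and $\eta_{\max}=\infty$ satisfies
\[
  \E\big[\dist(x_{K+1},X^\ast)^2\big]\ \le\ \Big(1-\frac{(1-\beta)\hat\mu}{2cL}\Big)^K\dist(x_1,X^\ast)^2 .
\]
\end{corollary}

A semi-strongly convex function has $X^\ast=\{x^\ast\}$, so this contains Corollary~4.7 of \citet{wjz}. For $f_{S_k}=f$ and $c=1$ it gives their Theorem~4.4 on ALR-MAG, with the same contraction factor.\footnote{That theorem is printed with the exponent $k$ in the bound on $\|x_k-x^\ast\|^2$, which cannot hold at $k=1$ unless $x_1=x^\ast$. Its proof gives the exponent $k-1$, as here.} The guarantee for general convex functions is Theorem~\ref{thm:convex} in the appendix.

\section{Conclusion}

The linear convergence of ALR-SMAG rests on three properties of the accumulated loss: it is nonnegative, it is $L/(1-\beta)$-smooth, and it has an affine minorant whose slope is the momentum. Working with this function removes the need to relate the norm of the momentum to past gradients. It also covers the deterministic and stochastic settings at once and improves the dependence on $c$. We have not revisited the non-smooth, quasar-convex or heavy-ball results of \citet{wjz}. Like the original bound, ours is best at $\beta=0$, so it does not explain the practical benefit of momentum.

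\appendix

\section{Proofs of Section~\ref{sec:theory}}\label{app:proofs}

The first three proofs below make up the whole proof of the main theorem.

\subsection{Proofs of the Lemmas in Section~\ref{sec:det}}

\begin{proof}[Proof of Lemma~\ref{lem:minorant}]
The second inequality says that $\eta_k\|d_k\|^2\le h_k(x_k)$, which holds by \eqref{eq:rule} and $c\ge1$. For the first, we have $H_{k-1}(y)\ge\ip{d_{k-1}}{y-x_k}$ by induction, both sides being zero when $k=1$. Multiply this by $\beta$ and add $h_k(y)\ge h_k(x_k)+\ip{\nabla h_k(x_k)}{y-x_k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $\lambda=\eta_k/\eta_{\max}\in[0,1]$ and consider the points
\[
  y=u+\frac{1-\lambda}{M}\,d_k,\qquad z=u-\frac{\lambda}{M}\,d_k .
\]
As $H_k$ is $M$-smooth, \eqref{eq:basic} bounds $H_k(y)$ and $H_k(z)$ from above by expansions around $u$. Average the two bounds with weights $\lambda$ and $1-\lambda$. The linear terms cancel because $\lambda y+(1-\lambda)z=u$, and we obtain
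\begin{equation}\label{eq:chord}
  \lambda H_k(y)+(1-\lambda)H_k(z)\ \le\ H_k(u)+\frac{\lambda(1-\lambda)}{2M}\|d_k\|^2 .
\end{equation}
Here $H_k(z)\ge0$, and $H_k(y)\ge h_k(x_k)-\ip{d_k}{x_k-u}+\frac{1-\lambda}{M}\|d_k\|^2$ by Lemma~\ref{lem:minorant}. Inserting both bounds and multiplying by $2\eta_{\max}$ gives
\[
  -2\eta_k\ip{d_k}{x_k-u}\ \le\ 2\eta_{\max}H_k(u)-2\eta_kh_k(x_k)-\frac{1-\lambda}{M}\,\eta_k\|d_k\|^2 .
\]
By \eqref{eq:rule}, we have $\eta_k^2\|d_k\|^2\le\eta_kh_k(x_k)/c$ and $(1-\lambda)\eta_k\|d_k\|^2=(1-\lambda)h_k(x_k)/c$. Therefore
\begin{align*}
  \|x_{k+1}-u\|^2-\|x_k-u\|^2
  &=-2\eta_k\ip{d_k}{x_k-u}+\eta_k^2\|d_k\|^2\\
  &\le 2\eta_{\max}H_k(u)-\Big[\lambda\Big(2-\frac1c\Big)\eta_{\max}+(1-\lambda)\frac1{cM}\Big]h_k(x_k).
\end{align*}
The bracket is a convex combination of the two numbers whose minimum is $Q$, so it is at least $Q$.
\end{proof}

\subsection{Proofs of the Results in Section~\ref{sec:stoch}}

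\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each fixed $x$ we have $\E[h_k(x)]=f(x)-f^\ast+\sigma^2$. Hence $\E[H_k(x^\ast)]\le\sigma^2/(1-\beta)$. Since $S_k$ is independent of $x_k$, also $\E[h_k(x_k)]\ge\E[f(x_k)-f^\ast]$. Let $r_k=\E[\|x_k-x^\ast\|^2]$. Taking expectations in Lemma~\ref{lem:step} with $u=x^\ast$, where all terms are nonnegative, we get
\begin{equation}\label{eq:mean}
  r_{k+1}+Q\,\E[f(x_k)-f^\ast]\ \le\ r_k+\frac{2\eta_{\max}\sigma^2}{1-\beta}.
\end{equation}
In particular every $r_k$ is finite. Since $\rho=\hat\mu Q/2$, semi-strong convexity turns \eqref{eq:mean} into
\[
  r_{k+1}\ \le\ (1-\rho)\,r_k+\frac{2\eta_{\max}\sigma^2}{1-\beta}.
\]
The average $f$ is itself convex and $L$-smooth, so \eqref{eq:basic} at $x^\ast$ shows that $\hat\mu\le L$, and thus $0<\rho\le1/2$. Iterating the recursion and using $\sum_{j\ge0}(1-\rho)^j=1/\rho$ proves the theorem.
\end{proof}

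\begin{proof}[Proof of Corollary~\ref{cor:interp}]
We may assume $X^\ast\ne\R^n$, so that $\hat\mu\le L$ as above. Each $u\in X^\ast$ has $h_i(u)\ge0$ and $\E[h_i(u)]=\sigma^2=0$. Applying this to a countable dense subset of $X^\ast$ and using continuity, we see that almost surely every $h_i$, and hence every $H_k$, vanishes on $X^\ast$.

Fix such a sample path and an index $k$. Choose a finite cap that exceeds $(1-\beta)/(cL)$ and all the step sizes $\eta_i$ with $i\le k$ and $d_i\ne0$. Imposing this cap does not change $x_1,\dots,x_{k+1}$, and it gives $Q=(1-\beta)/(cL)$. Lemma~\ref{lem:step}, with $u$ the projection of $x_k$ onto $X^\ast$, then yields
\[
  \dist(x_{k+1},X^\ast)^2+\frac{1-\beta}{cL}\,h_k(x_k)\ \le\ \dist(x_k,X^\ast)^2 .
\]
This inequality no longer involves the cap. Take expectations, use $\E[h_k(x_k)]\ge\frac{\hat\mu}2\E[\dist(x_k,X^\ast)^2]$, and iterate.
\end{proof}

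Without semi-strong convexity, the same estimate gives a sublinear rate.

\begin{theorem}[General convex functions]\label{thm:convex}
Let every $f(\cdot\,;\xi)$ be convex and $L$-smooth, and let Assumption~\ref{ass:noise} hold. For ALR-SMAG with $c\ge1$ and $Q$ as in Lemma~\ref{lem:step}, the average $\hat x_K=\frac1K\sum_{k=1}^Kx_k$ satisfies
\[
  \E[f(\hat x_K)-f^\ast]\ \le\ \frac{\|x_1-x^\ast\|^2}{QK}+\frac{2\eta_{\max}\sigma^2}{Q(1-\beta)} .
\]
\end{theorem}

This implies Theorem~B.10 of \citet{wjz}, in which the term $(1-\beta)/(cL)$ of $Q$ carries an extra factor $(c-1)/c$. \citet{momsps} point out that the earlier bound does not reduce to the convex guarantee for SPS$_{\max}$ when $\beta=0$. Theorem~\ref{thm:convex} does recover it: for $\beta=0$ and $c=1$ it is the bound of \citet{sps}, with $\min\{1/L,\eta_{\max}\}$ in place of $\min\{1/(2L),\eta_{\max}\}$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
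Inequality \eqref{eq:mean} was derived without semi-strong convexity. Sum it over $k=1,\dots,K$, divide by $QK$, and apply Jensen's inequality.
\end{proof}

\end{document}
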